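# Precise Loss Estimation Does Not Escape the Curse of Dimensionality

Claude

*Autonomous unpublished manuscript*

## Abstract

Derr, Finocchiaro and Williamson distinguish two purposes of calibration: forecasts should realize themselves, and they should let decision makers estimate their losses. The second purpose asks for less. For binary outcomes, it can be met for all bounded losses at once with cumulative error $O(\sqrt{T\log T})$ over $T$ rounds. We show that this does not persist beyond two outcomes. For three outcomes the minimax error is $T^{3/5}$, up to one logarithmic factor. For any sufficiently large fixed number $K$ of outcomes it is at least $T^{1-O(K^{-1/12})}$. Hence the exponent tends to one, even without inputs, groups or competing hypotheses, and against an oblivious adversary. The proof rests on a formal relationship between the two purposes, obtained by optimal transport: finitely many forecasts which estimate all losses precisely must realize themselves in all but a few directions. We then show that a forecaster cannot confine its errors to those directions.

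## 1 Introduction

Derr et al. (2025) organize notions of calibration around two accounts. *Self-realization* asks that the outcomes following a forecast match that forecast. *Precise loss estimation* asks that a decision maker who best responds to the forecasts incurs, on average, the loss they announce. The authors formalize the latter by modifying decision calibration (Zhao et al., 2021) so that each loss is paired only with its own best response. The same condition is known as decision outcome indistinguishability (Gopalan et al., 2023). When imposed on all bounded losses it is called *proper calibration* (Okoroafor et al., 2025).

Much of the appeal of the second account lies in its price. In binary sequential forecasting, self-realization forces error $\Omega(T^{0.528})$ (Qiao and Valiant, 2021), whereas all losses can be estimated with error $O(\sqrt{T\log T})$ (Okoroafor et al., 2025). With many outcomes, self-realization becomes prohibitively expensive (Peng, 2025; Fishelson et al., 2025).

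There are good reasons to hope that loss estimation is spared. Error $\tilde O(\sqrt T)$ is attainable for any fixed finite family of decision problems (Noarov et al., 2023). It is attainable for all smooth losses simultaneously (Section 2). Expected regret $O(\sqrt{KT})$ is attainable for every bounded loss by a single forecaster (Luo et al., 2024). This leads to our question: **Does precise loss estimation remain cheap when there are more than two outcomes?**

It does not. We contribute the following.

1. We show that precise loss estimation implies self-realization outside a low-dimensional subspace attached to each forecast (Proposition 4).
2. We prove that the minimax exponent of precise loss estimation tends to one as $K$ grows (Theorem 5). No bound $C_KT^{1-c}$ with $c>0$ independent of $K$ is possible, however large $C_K$ is.
3. We determine the exponent for three outcomes. It is $3/5$ (Theorem 10).

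To our knowledge, no lower bound with exponent above $1/2$ was known for any fixed $K$ in this setting. Multiclass proper calibration is studied as a route to omniprediction by Hu et al. (2026) and in arXiv:2612.32399. Our results show that this route meets an obstruction before any hypothesis class is involved. The lower bounds of Peng (2025), Fishelson et al. (2025) and arXiv:2612.46695 concern self-realization. Rivkin et al. (2026) relate downstream *swap regret* to self-realization through a squared loss. That argument is unavailable here, because the squared loss is easy to estimate.

Several ingredients come from elsewhere. Adversaries with nested time scales appear in lower bounds for swap regret (Dagan et al., 2024; Peng and Rubinstein, 2024), and early stopping appears in Qiao and Valiant (2021). Serre (2018) uses optimal transport in a related way for divergence-free tensors. Lemma 7 adapts the covering arguments of Besicovitch and of Ewald, Larman and Rogers (1970). Proposition 9 uses the conditioning argument familiar from parallel repetition (Raz, 1998).

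## 2 A Motivating Example

Consider the moving average $p_{t+1}=p_t+(e_{Y_t}-p_t)/n$, where $e_y$ is the point mass at $y$. Suppose a loss has a bounded Bayes risk $H$ with Lipschitz gradient. Its incurred loss minus its estimated loss is
$$\sum_t\langle\nabla H(p_t),e_{Y_t}-p_t\rangle=n\sum_t\langle\nabla H(p_t),p_{t+1}-p_t\rangle=n\big(H(p_{T+1})-H(p_1)\big)+O(T/n).$$
For $n\approx\sqrt T$ this is $O(\sqrt T)$ on every outcome sequence.

These forecasts need not realize themselves. If the outcomes cycle through $1,2,3$ in runs of length $n$, the forecasts approach a triangular orbit. Along each side the outcome is always the same, yet its forecast probability stays below $0.7$. The errors are large, but they circulate, and a gradient integrates to zero around a loop.

A lower bound must therefore defeat forecasters that are grossly miscalibrated. Our approach is that hiding an error in some direction takes many distinct forecasts lined up in that direction. There are only $T$ forecasts, so only a few directions can be served at each of them.

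## 3 Formal Setup

**Protocol.** The outcome set is $\mathcal Y=\{1,\dots,K\}$. In round $t=1,\dots,T$, a possibly randomized forecaster issues $p_t\in\Delta(\mathcal Y)$ and then observes $Y_t$. The outcome may depend on earlier rounds, but not on the realization of $p_t$. Forecasts may have unlimited precision.

**Losses.** A loss is a map $\ell\colon\mathcal Y\times\mathcal A\to[-1,1]$ with an arbitrary finite action set $\mathcal A$. We write $\ell(p,a)=\mathbb E_{Y\sim p}\ell(Y,a)$. The loss elicits a property $\Gamma_\ell(p)\in\arg\min_a\ell(p,a)$, with any fixed rule for ties.

**Definition 1 (Loss Estimation Error).**
$$\mathrm{Err}=\sup_\ell\Big|\sum_{t=1}^T\ell(Y_t,\Gamma_\ell(p_t))-\ell(p_t,\Gamma_\ell(p_t))\Big|.$$
The *minimax error* is the infimum over forecasters of the supremum over adversaries of $\mathbb E[\mathrm{Err}]$.

Thus $\mathrm{Err}/T$ is the decision calibration error of Derr et al. (2025) on the empirical distribution of the realized rounds.

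**Conventions.** Norms are Euclidean unless stated otherwise. The unit ball of $\mathbb R^K$ is $\mathbb B$, and volume is normalized by $\operatorname{vol}\mathbb B=1$. Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ may depend on $K$, and $T$ is sufficiently large in terms of $K$. For origin-symmetric bodies, $U\asymp U'$ means that each lies in a constant dilate of the other.

**Lemma 2 (Convex Functions are Tests).** *Let $G\colon\mathbb R^K\to\mathbb R$ be convex, and choose subgradients $g(p)\in\partial G(p)$ with $|g(p_t)|\le L$ for all $t$. Then $|\sum_t\langle g(p_t),e_{Y_t}-p_t\rangle|\le3L\,\mathrm{Err}$.*

*Proof.* Take the issued forecasts as actions, and put
$$\ell(y,a)=G(p_1)-G(a)-\langle g(a),e_y-a\rangle+\epsilon|e_y-a|^2.$$
For small $\epsilon>0$ we have $|\ell|\le3L$, and $p_t$ is the unique best response to $p_t$. Rescale and let $\epsilon\to0$. ∎

**Convex bodies.** We use three standard facts. The first is the Minkowski–Radon inequality, and the others follow from John's theorem.

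- (F1) A convex body $C$ with centroid $g$ contains $g+(C-C)/(K+1)$.
- (F2) If $U\subseteq U'$ are origin-symmetric convex bodies, then $U'\subseteq O(\operatorname{vol}U'/\operatorname{vol}U)\,U$.
- (F3) Let $U\subseteq O(1)\mathbb B$ be origin-symmetric and convex, with $\operatorname{vol}U\gtrsim1/T$. For $0\le s<K$, it contains a centered ball of radius $\gtrsim T^{-1/(s+1)}$ in a subspace of codimension $s$.

## 4 Precise Loss Estimation Implies Self-Realization in Most Directions

**Definition 3 (Cells and Shapes).** Take finitely many points $x\in\mathbb R^K$ with positive integer multiplicities $n_x$ summing to $T$. By Brenier's theorem (Brenier, 1991; McCann, 1995), there are numbers $c_x$ such that, with $F(g)=\max_x(\langle g,x\rangle-c_x)$, the *cell*
$$C_x=\{g\in\mathbb B:F(g)=\langle g,x\rangle-c_x\}$$
has volume $n_x/T$. The *shape* of $x$ is $W_x=C_x-C_x$.

The function $G(z)=\max_{g\in\mathbb B}(\langle g,z\rangle-F(g))$ is convex and $1$-Lipschitz. It satisfies $G(x)=c_x$ and $C_x\subseteq\partial G(x)$.

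**Proposition 4 (Self-Realization in All but $s$ Directions).** *For an issued forecast $p$, let $r_p=\sum_{t:p_t=p}(e_{Y_t}-p)$. For every $s<K$ there are subspaces $U_p$ of codimension $s$ with*
$$\sum_p|\operatorname{proj}_{U_p}r_p|\lesssim T^{1/(s+1)}\,\mathrm{Err}.$$

*Proof.* Form the cells of the issued forecasts. Any family $w_p\in W_p$ is the difference of two subgradient selections of $G$. Lemma 2 gives $\sum_p\langle w_p,r_p\rangle\le6\,\mathrm{Err}$. Apply (F3) to each $W_p$. ∎

Two difficulties remain. The subspaces depend on the whole transcript, so the forecaster might arrange them in hindsight. And even a few exceptional directions might suffice to absorb its errors. The next section deals with both.

## 5 The Exponent of Precise Loss Estimation Tends to One

**Theorem 5 (Curse of Dimensionality).** *There are absolute constants $C$ and $K_0$ with the following property. For every $K\ge K_0$ and all sufficiently large $T$, there is a distribution on $\mathcal Y^T$ under which every forecaster has*
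$$\mathbb E[\mathrm{Err}]\ge T^{1-CK^{-1/12}}.$$

We use the parameters
$$s=\lfloor(K/13)^{1/12}\rfloor,\quad D=s^4,\quad d=6D^2+1,\quad Q=2s+9,\quad B=\lfloor T^{1/D}\rfloor,$$
$$\varepsilon=B^{-1/D},\quad\eta=B^{-3Q-1},\quad\theta=\eta/B^2,\quad\gamma=\theta^{2Q+2},\quad\delta=\gamma^{40},$$
$$b=\delta^{-3}\log T,\quad m=\delta^{-8},\quad\Lambda=m^4,\quad\tau=T^{-1/s},\quad\sigma=\delta\tau\Lambda^{-Q-1}.$$
Since $\log(1/\delta)$ is at most an absolute constant times $s^{-2}\log T$, we have $\delta^2\sigma\ge T^{-C'/s}$ for an absolute $C'$. Choose $K_0$ so that $s\ge\max(2,2C')$.

By conditioning on its random bits, we may take the forecaster to be deterministic. It suffices to derive a contradiction from
$$\mathbb E[\mathrm{Err}]\le\delta^2\sigma T.\tag{1}$$

### 5.1 An Adversary That Stops Unexpectedly

Reserve $D$ groups of $2d$ outcomes. At least $s+3$ outcomes remain, and we call them *noise outcomes*. Let $\iota_j\colon\mathbb R^d\to\mathbb R^K$ place $(a,-a)/\sqrt2$ on group $j$. These maps are isometries. Their images are orthogonal to each other and to the all-ones vector $\mathbf1$.

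Take the complete $B$-ary tree with levels $0,\dots,D$. Independently give every non-root node $u$

- a *label* $a_u$, which is a uniform unit vector of $\mathbb R^d$ rounded to a fixed finite $1/T$-net of the sphere;
- a *stop bit* $\beta_u$, which equals $1$ with probability $1/(B-i+1)$ if $u$ is an $i$-th child.

Delete all later siblings of nodes with $\beta_u=1$, together with their subtrees. The remaining leaves, from left to right, are the *active* rounds. There are at most $T$ of them, and $((B+1)/2)^D\gtrsim T$ in expectation. We identify a remaining node with its block of rounds.

If round $t$ is active, with ancestors $u_1(t),\dots,u_D(t)$ ending at the leaf itself, draw $Y_t$ from
$$q_t=\frac1K\Big(\mathbf1+\sum_{j=1}^D\iota_ja_{u_j(t)}\Big).$$
In all subsequent rounds use $q_t=\mathbf1/K$.

List the random variables in depth-first order as $\omega=(\zeta_1,\zeta_2,\dots)$. For each node, the label comes first, then its subtree or outcome, and then its stop bit. Deleted nodes keep their unused variables, and outcomes of inactive rounds come last. The probability space is finite.

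A *situation* is a pair $(\omega,t)$ with $t$ active. We measure sets of situations by
$$\mu(\mathcal S)=\tfrac1T\,\mathbb E\,\#\{t:(\omega,t)\in\mathcal S\}.$$
The total measure is $\gtrsim1$.

### 5.2 Forecasts Can Be Rounded to Few Sites

Given a cubic grid, let the *site* $x_t$ be the center of the cube containing $p_t$. Let $n_x$ count the visits to $x$, and put $r_x=\sum_{t:x_t=x}(e_{Y_t}-x)$. From now on, cells and shapes refer to sites. The following three lemmas are proved in Appendix A.

**Lemma 6 (Rounding).** *Call a site $x$* quiet *if $|\langle w,r_x\rangle|\le2\delta n_x$ for every unit vector $w$ with $\tau\Lambda^{-Q-1}w\in W_x$. Under (1), there is a deterministic grid of side between $e^{-8b}$ and $1$ for which the expected fraction of rounds at non-quiet sites is at most $\delta$.*

Fix this grid. The next lemma describes the shapes locally, using few bits.

**Lemma 7 (Regions).** *There is a fixed family of $e^{O(b)}$ triples $(X,\Pi,V)$, called* regions. *Here $X\subseteq\mathbb R^K$, $1/T\le V\le1$, and $\Pi\subseteq O(1)\mathbb B$ is an origin-symmetric convex body of volume $\asymp V$. Each $\omega$ has a subfamily $\mathcal R(\omega)$ with the following properties.*

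*(a) For each of its regions, the cells of all sites in $X$ lie in one translate of $2\Pi$. If $X=\{x\}$, then $\Pi\asymp W_x$.*

*(b) Each site lies in $O(\log T)$ of its regions, and $\sum_{\mathcal R(\omega)}V\lesssim b\log T$.*

*(c) Each site has a chain of regions in $\mathcal R(\omega)$ containing it. The chain starts at a singleton with $V\asymp n_x/T$ and ends at the* top region *$(\mathbb R^K,\mathbb B,1)$. At each step $V$ grows by at most a constant factor. Across all chains, a given region has $O(b)$ different immediate successors.*

**Lemma 8 (Few Sites).** *Under (1), the expected number of sites is $O(\gamma^5T)$.*

The total signal received by a site is
$$Z_x=\sum_{t\text{ active}:\,x_t=x}\ \sum_{j=1}^D\iota_ja_{u_j(t)}.$$
We claim that, outside a set of situations of measure $O(\gamma^2)$, the site $x=x_t$ satisfies
$$|\langle w,Z_x\rangle|\le\gamma n_x\quad\text{for all unit }w\perp\mathbf1,x\text{ with }\tau\Lambda^{-Q-1}w\in W_x.\tag{2}$$
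Indeed,
$$r_x=n_x(\mathbf1/K-x)+Z_x/K+\sum_{t:x_t=x}(e_{Y_t}-q_t).$$
Apply Azuma's inequality to the first $n$ visits to the $i$-th discovered site, for all $i,n\le T$. With probability at least $1-1/T$, the last sum is $O(\sqrt{n_x\log T})$ at every site. By Lemma 8, sites with $n_x<\gamma^{-3}$ account for measure $O(\gamma^2)$. At all other quiet sites, (2) follows.

### 5.3 Shapes Cannot Be Chosen in Hindsight

Consider a situation $(\omega,t)$ with $x=x_t$. A remaining node $u$ at level $j\ge1$ is *admissible* if it is $u_j(t)$ or a later sibling of $u_j(t)$.

A *cut after $u$* is a situation $(\omega',t)$ in which $\beta_u=1$ and all variables preceding $\beta_u$ agree with $\omega$. The two transcripts then coincide through block $u$, and in $\omega'$ the parent of $u$ ends there. The cut is *faithful* if $W_x(\omega)\subseteq\Lambda W_x(\omega')$.

**Proposition 9 (Shapes Survive Cuts).**

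*(a) Let $\mathcal S$ be any set of situations. Outside a set of measure $O(B^2\log T\,(\mu(\mathcal S)+\theta))$, every admissible node has a faithful cut that is not in $\mathcal S$.*

*(b) Outside a set of measure $O(\eta)$, the following holds. For every $j$ and every later sibling $u$ of $u_j(t)$, there is a unit vector $w\in\iota_j\mathbb R^d$ with*
$$w\perp x,\qquad\tau\Lambda^{-1}w\in W_x,\qquad|\langle w,\iota_ja_u\rangle|\ge\theta.\tag{3}$$

*Proof.* We resample the future conditionally on the presence of a suitable region.

*Selecting regions.* For a block $v$ and a region $\rho=(X,\Pi,V)$, let $N(v,\rho)$ count the rounds of $v$ with site in $X$. Call the pair

- *light* if $N(v,\rho)\le VT/m$ or $\rho$ is the top region;
- *full* if $N(v,\rho)\ge VT/m^2$ or $X$ is a singleton;
- *selected* if it is both light and full.

For fixed $\rho$, selection is determined by the end of $v$.

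Suppose $t\in v$ has no selected region of $\mathcal R(\omega)$ containing $x_t$. The first light region in its chain is then not full, so it has a predecessor $\rho$, which is not light. By Lemma 7(c), a given such $\rho$ accounts for at most $O(bVT/m^2)=O(b/m)N(v,\rho)$ of these rounds. By Lemma 7(b), the situations lacking a selected region at some level have measure $O(b\log T/m)\le\theta$.

*Resampling.* Let $I(v)$ index the variable $\beta_v$ and the labels and stop bits of the later siblings of $v$. Each $I(v)$ has at most $2B$ elements, and each index belongs to at most $B$ such sets.

Let $E_\rho$ be the event $\{\rho\in\mathcal R(\omega)\}$. For $k\in I(v)$ and $\omega\in E_\rho$, draw $\omega'$ from $\mathbb P(\cdot\mid\zeta_{<k},E_\rho)$, conditionally independently of $\omega$. The pair $(\omega,\omega')$ is exchangeable.

Let $\nu$ be $1/T$ times the expected counting measure on tuples $(v,\rho,k,t,\omega,\omega')$ such that $\omega\in E_\rho$, the pair $(v,\rho)$ is selected, $k\in I(v)$, $t\in v$ and $x_t\in X$. Each situation is counted $O(B\log T)$ times. By exchangeability,
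$$\nu\{(\omega',t)\in\mathcal S\}\lesssim B\log T\,\mu(\mathcal S).\tag{4}$$

*The shapes agree.* Write $C'_x$ and $W'_x$ for cells and shapes in $\omega'$. Consider the sites in $X$ that occur in both transcripts. If $x\ne\tilde x$ are two of them, then $\langle g-\tilde g,x-\tilde x\rangle\ge0$ for all $g\in C_x+C'_x$ and $\tilde g\in C_{\tilde x}+C'_{\tilde x}$. These Minkowski sums therefore have disjoint interiors. They all lie in one translate of $4\Pi$, so
$$\sum_x\operatorname{vol}(C_x+C'_x)\lesssim V.$$

Let $n_{x,v}$ count the visits to $x$ during $v$. Both $C_x$ and $C'_x$ have volume at least $n_{x,v}/T$. If $\operatorname{vol}(C_x+C'_x)\le m^3n_{x,v}/T$, then (F1) and (F2) give
$$W_x\subseteq\Lambda W'_x\quad\text{and}\quad W'_x\subseteq\Lambda W_x.\tag{5}$$
The other sites in $X$ receive $O(VT/m^3)$ visits during $v$. If $X$ is not a singleton, this is $O(N(v,\rho)/m)$ by fullness. For a singleton, (5) is immediate from Lemma 7(a). Hence
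$$\nu\{\text{(5) fails at }x_t\}\lesssim B\log T/m\le\theta.\tag{6}$$

*The conditioning is mild.* Call $k$ *biased* if the law of $\zeta_k$ given $(\zeta_{<k},E_\rho)$ is more than $\theta$ in total variation from its law given $\zeta_{<k}$. The relative entropy of $\mathbb P(\cdot\mid E_\rho)$ with respect to $\mathbb P$ is $\log(1/\mathbb P(E_\rho))$. By the chain rule and Pinsker's inequality, the expected number of biased indices given $E_\rho$ is at most $\theta^{-2}\log(1/\mathbb P(E_\rho))$.

For the top region this bound is zero. For the others, lightness gives
$$\nu\{k\text{ biased}\}\le\frac B{m\theta^2}\sum_\rho V_\rho\,\mathbb P(E_\rho)\log\frac1{\mathbb P(E_\rho)}\lesssim\frac{Bb^2\log T}{m\theta^2}\le\theta.\tag{7}$$
Here we used Lemma 7(b) and $P\log(1/P)\le P\log M+1/M$, where $M=e^{O(b)}$ is the number of possible regions.

*Part (a).* Suppose an admissible $u$ at level $j$ has no faithful cut outside $\mathcal S$. Take a selected region for $v=u_j(t)$, and let $\zeta_k=\beta_u$. If $k$ is not biased, then $(\omega',t)$ is a cut after $u$ with probability at least $1/B-\theta\ge1/(2B)$. Every such cut lies in $\mathcal S$ or violates (5). Thus (4), (6) and (7) give the claim.

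*Part (b).* Take a selected region for $v=u_j(t)$, and let $\zeta_k=a_u$. By (F3), we can choose from $\omega'$ alone a unit vector $w\in\iota_j\mathbb R^d$ with $w\perp x$ and $\tau w\in W'_x$. This vector is conditionally independent of $a_u(\omega)$. If $k$ is not biased, then $|\langle w,\iota_ja_u(\omega)\rangle|<\theta$ has conditional probability $O(\theta)$. Outside this event, (5) implies (3). The failures have total measure $O(\theta B\log T)=O(\eta)$. ∎

### 5.4 Few Directions Cannot Absorb the Errors

We now complete the proof of Theorem 5. The idea is that an interrupted forecaster must return to a site later to repair its error. We interrupt the repair as well, at ever higher levels of the tree. Since there are few exceptional directions, $Q$ interruptions suffice to reach the root.

*Good situations.* For a situation with $x=x_t$, let $n$ count the visits to $x$ up to and including $t$. Let $\lambda_j$ count the active visits to $x$ after block $u_j(t)$ has ended, where $u_0(t)$ is the root. Thus
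$$0=\lambda_0\le\lambda_1\le\dots\le\lambda_D.$$
Let $\mathcal G_0$ consist of the situations satisfying (2), the conclusion of Proposition 9(b), and
$$n\ge\eta n_x,\qquad\lambda_D\ge\eta n,\qquad\langle a_u,a_{u'}\rangle\le1-\varepsilon\ \text{ for all }u\ne u'.$$
The first two inequalities exclude at most $2\eta n_x+1$ visits per site. The last fails with probability $O(T^2\varepsilon^{(d-1)/2})=O(1/T)$. Hence the complement of $\mathcal G_0$ has measure $O(\eta)$.

Let $\mathcal G_{i+1}$ consist of the situations in $\mathcal G_i$ for which every admissible node has a faithful cut in $\mathcal G_i$. By Proposition 9(a), the complement of $\mathcal G_Q$ has measure $O((B^2\log T)^Q\eta)=o(1)$. We may therefore fix $(\omega_0,t)\in\mathcal G_Q$.

Below we make at most $Q$ successive cuts, always choosing them faithful and in the next set $\mathcal G_i$. All resulting transcripts lie in $\mathcal G_0$. They share $x$, $n$, the first $t$ rounds, and the labels of the ancestors $v_j=u_j(t)$. Put $e=\gamma n/\eta$. This bounds the right-hand side of (2) in all of them.

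*A common subspace.* By (F3), there is a subspace $U\perp\mathbf1,x$ of codimension at most $s+2$ whose ball of radius $\tau$ lies in $W_x(\omega_0)$. By faithfulness and (2), in all our transcripts $Z_x$ is within distance $e$ of $U^\perp$.

Define $\xi\in\mathbb R^D$ by
$$\xi_j=\sum_{t'>t\text{ active}:\,x_{t'}=x}\big(1-\langle a_{v_j},a_{u_j(t')}\rangle\big),$$
and set $\xi_0=0$. Separation of the labels gives
$$\varepsilon\lambda_j\le\xi_j\le2\lambda_j.\tag{8}$$
The vector $\xi$ equals $(-\langle\iota_ja_{v_j},Z_x\rangle)_j$, plus a multiple of the all-ones vector, plus a vector determined by the first $t$ rounds. So in all our transcripts, $\xi$ is within $e$ in each coordinate of one fixed subspace $S\subseteq\mathbb R^D$ of dimension at most $s+4$.

Put $R=\varepsilon^{-3}$, so that $R^D=B^3$. There is a set $J\subseteq\{1,\dots,D\}$ with $|J|\le s+4$ and
$$|z_k|\le\sum_{i\in J}R^{k-i}|z_i|\qquad\text{for all }z\in S\text{ and all }k.\tag{9}$$
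To find it, multiply row $k$ of a basis matrix of $S$ by $R^{-k}$. Choose the full-size square submatrix with largest absolute determinant, and apply Cramer's rule.

For $j\in J$, put $j^-=j-1$. For $j\notin J$, let $j^-$ be the largest element of $J\cup\{0\}$ below $j$.

**Claim.** *Suppose $\omega$ was reached by fewer than $Q$ cuts and $\lambda_j(\omega)\ge\kappa n$, where $j\ge1$ and $\kappa\ge\eta\theta^{2Q-2}$. Then $\lambda_{j^-}\ge\theta^2\kappa n$ in $\omega$ or in one of its chosen cuts.*

*Proof.* Write $e'=\theta^2\kappa n$, so that $e\le e'$. Suppose $\lambda_{j^-}<e'$ in $\omega$ and in all its chosen cuts.

*Case $j\in J$.* At least $\kappa n/2$ visits occur after $v_j$ but within its parent. Some later sibling $u$ of $v_j$ therefore receives at least $\kappa n/(2B)$ visits. Let $\omega'$ be the cut after the sibling preceding $u$, and let $\omega''$ be the cut after $u$. Take $w$ from (3).

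The signals $Z_x(\omega'')$ and $Z_x(\omega')$ differ by the visits in $u$ and by fewer than $2e'$ other visits. Consequently,
$$|\langle w,Z_x(\omega'')-Z_x(\omega')\rangle|\ge\frac{\theta\kappa n}{2B}-2e'>2e.$$
This contradicts (2), which applies to $w$ in both cuts by faithfulness.

*Case $j\notin J$.* Fix $l$ with $j^-<l\le j$, and let primes refer to the cut after $v_l$. Then $\lambda'_l=\lambda'_{l-1}$. The vector $z=\xi-\xi'$ satisfies $|z_k|\le2(\lambda_l+\lambda'_l)$ for every $k$, and $|z_k|\le2e'$ for $k\le j^-$.

Every element of $J$ is at most $j^-$ or greater than $j$. Applying (9) to a vector of $S$ within $2e$ of $z$ gives
$$\Delta:=\max_{k\le j}|z_k|\lesssim(\lambda_l+\lambda'_l)/R+R^De'.$$
By (8), applied at levels $l-1$ and $l$,
$$\varepsilon\lambda'_l\le2\lambda_{l-1}+\Delta,\qquad\varepsilon\lambda_l\le2\lambda'_l+\Delta.$$
Thus $\lambda_l+\lambda'_l\lesssim\varepsilon^{-2}(\lambda_{l-1}+\Delta)$. Since $\varepsilon^{-2}/R=\varepsilon\to0$, the first term in the bound on $\Delta$ can be absorbed, leaving
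$$\lambda_l\le R(\lambda_{l-1}+R^De').$$
This inequality concerns $\omega$ alone. Iterating it from $\lambda_{j^-}<e'$ gives $\lambda_j\lesssim R^{2D}e'=B^6\theta^2\kappa n$, which contradicts $\lambda_j\ge\kappa n$. ∎

Start at $\omega_0$ with $j=D$ and $\kappa=\eta$. The map $j\mapsto j^-$ reaches $0$ within $2|J|+1\le Q$ steps. The claim then yields a transcript with $\lambda_0>0$, which is impossible. Hence (1) is false, and Theorem 5 is proved. ∎

## 6 What About Three Outcomes?

Theorem 5 is informative only for very large $K$. However, the binary rate already fails at the first opportunity.

**Theorem 10 (Three Outcomes).** *For $K=3$, the minimax error is $\Omega(T^{3/5})$ and $O(T^{3/5}\log T)$. The lower bound uses an oblivious adversary and holds for every $K\ge3$.*

For the lower bound we force nearly truthful forecasts and then test the remaining noise, as Collina et al. (2026) do for multicalibration. For the upper bound we count convex decision boundaries, an idea used by Roth and Shi (2024) for swap regret. Notation in this section is local.

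*Proof of the lower bound.* Write $a_t=p_{t,1}+p_{t,2}$ and $z_t=p_{t,1}-p_{t,2}$. Split time into $N=\lceil T^{1/5}\rceil$ nearly equal blocks, and let $\alpha_i=1/2+i/(2N)$.

Start with $q_t=\alpha_1$. On passing from block $i$ to block $i+1$, move from $\alpha_i$ to $\alpha_{i+1}$ with probability $\alpha_i/\alpha_{i+1}$. Otherwise move to $0$ forever. Then $(q_t)$ is a martingale. Draw $A_t\sim\mathrm{Bernoulli}(q_t)$ and an independent fair sign $\epsilon_t$. The outcome is $3$ if $A_t=0$, and otherwise it is $1$ or $2$ according to $\epsilon_t$.

Let $E=\mathbb E[\mathrm{Err}]$. Apply Lemma 2 to $a^2/2-q_Ta$ and to $|z|$. The martingale property gives
$$\mathbb E\sum_t(q_t-a_t)^2\lesssim E,\qquad\mathbb E\sum_t|z_t|\lesssim E.\tag{10}$$

Let $s_i\in\{\pm1\}$ be the sign of the sum of the $\epsilon_t$ in block $i$, and put
$$f(a)=N^{-2}\sum_is_i\big(1-16N^2(a-\alpha_i)^2\big)_+^2.$$
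The bumps have disjoint interiors, $f'$ is $O(1)$-Lipschitz, and $|f'|\lesssim\sqrt{|f|}$. Hence both functions $|z\pm f(a)|+Ca^2$ are convex for an absolute constant $C$. Apply Lemma 2 to both, with $\operatorname{sign}0=0$, and subtract.

The $a$-component of the difference of subgradients vanishes when $|z|<|f(a)|$, so it is always $O(\sqrt{|z|})$. Conditionally on all the signs $\epsilon_t$, the variables $A_t-q_t$ remain martingale differences. By (10) and Cauchy–Schwarz, this component contributes $O(E)$ in expectation.

The $z$-component contributes $2\sum_is_i\sum_t\chi_{it}A_t\epsilon_t$. Here $\chi_{it}\in\{0,\frac12,1\}$ depends only on $p_t$ and vanishes outside bump $i$. It equals $1$ if $|a_t-\alpha_i|\le1/(8N)$ and $|z_t|\le1/(2N^2)$.

If $\chi_{it}$ were the indicator of block $i$, this sum would have expectation $\gtrsim\sqrt{NT}$. By (10), the two differ in only $O(N^2E)$ rounds with $q_t>0$, in expectation. Martingale orthogonality and Cauchy–Schwarz over $i$ bound the effect of those rounds by $O(\sqrt{N^3E})$. Therefore
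$$\sqrt{NT}\lesssim E+\sqrt{N^3E},$$
which gives $E\gtrsim T^{3/5}$. ∎

*Proof of the upper bound.* Use the first two probabilities as coordinates, and restrict forecasts to the grid of spacing $T^{-2}$. By the minimax theorem, it suffices to respond to a known randomized adversary. Let $q_t$ be the conditional law of $Y_t$, and let $r\asymp T^{-2/5}$ be a power of two. Forecast a uniform grid point of the simplex within distance $r$ of $q_t$.

By the perturbation in Lemma 2, we need only consider losses with unique best responses at the issued forecasts. The negative Bayes risk of such a loss extends to a convex function $G$ on $\mathbb R^2$, with slopes in $[-2,2]^2$, that is affine near each forecast. Up to a bias $O(rT)$ and symmetry between the coordinates, we must bound
$$\mathbb E\sup_G\Big|\sum_t\partial_1G(p_t)\epsilon_t\Big|,\qquad\epsilon_t=\mathbf 1\{Y_t=1\}-q_{t,1}.$$

The functions $k_u(z_2)=\min_{z_1\in[-1,2]}(G(z)-uz_1)$, for $|u|\le2$, are convex, bounded and $2$-Lipschitz on $[0,1]$. For dyadic $a\in[r,1]$, the quantity $\phi_{u,a}=(k_u-k_{u+a})/a$ is an average of minimizers for slopes between $u$ and $u+a$. At a forecast $z$, we therefore have $z_1<\phi_{u,a}(z_2)$ if $\partial_1G(z)<u$, and $z_1>\phi_{u,a}(z_2)$ if $\partial_1G(z)>u+a$. Consequently,
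$$\psi_a(z)=-2+a\sum_{u\in a\mathbb Z\cap[-2,2)}\mathbf1\{z_1>\phi_{u,a}(z_2)\}$$
is within $2a$ of $\partial_1G$ at all forecasts. Let $f_1=\psi_1$, and for $a<1$ let $f_a$ be $\psi_a-\psi_{2a}$ clipped to $[-6a,6a]$. Then $\partial_1G=\sum_af_a+O(r)$ at all forecasts.

Bounded Lipschitz convex functions on an interval have uniform $h$-nets of size $\exp(O(h^{-1/2}))$ (Bronshtein, 1976). Replace each $k_u$ by a net element. This gives a function $f_{a,h}$ from a family of log-size $H=O(a^{-1}h^{-1/2})$. It agrees with $f_a$ outside $O(1/a)$ strips of horizontal width $O(h/a)$, determined by the net elements. For $h\ge ar^2$, the next forecast falls in these strips with conditional probability $O(h/(a^2r))$.

Let $h$ range dyadically from $a^2r$ down to $ar^2$. The first function $f_{a,a^2r}$ and the differences $f_{a,h}-f_{a,2h}$ are bounded by $O(a)$ and have conditional second moment $O(h/r)$. By Freedman's inequality and a union bound, each contributes at most
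$$O\big(\sqrt{THh/r}+aH\big)$$
to the expected supremum. Both terms are geometric in $h$, and they sum to $O(\sqrt T\,r^{-1/4}+r^{-3/2})$.

The remainder $f_a-f_{a,ar^2}$ contributes $O(a)$ times the number of visits to its strips. By the same inequality, its expected supremum is $O(rT+r^{-3/2})$. All these terms are $O(T^{3/5})$, and there are $O(\log T)$ values of $a$. ∎

## 7 Conclusion

The two accounts of calibration remain different in meaning, since circulating forecasts can estimate losses without realizing themselves. For realized forecasts and arbitrary bounded losses, however, this freedom does not lead to a dimension-free exponent. Table 1 collects the bounds. Its last upper bound is the classical rate for full calibration, whose $\ell_1$ error dominates $\mathrm{Err}$.

| Outcomes | Lower bound | Upper bound |
|---|---|---|
| $K=2$ | $T^{1/2}$ (fair coins) | $(T\log T)^{1/2}$ (Okoroafor et al., 2025) |
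| $K=3$ | $T^{3/5}$ (Theorem 10) | $T^{3/5}\log T$ (Theorem 10) |
| Large fixed $K$ | $T^{1-CK^{-1/12}}$ (Theorem 5) | $T^{1-1/(K+1)}$ |

*Table 1: Minimax loss estimation error, up to factors depending on $K$.*

We have not determined the exponent for $K\ge4$, and we have not optimized the power $1/12$. Our bounds concern the worst loss for the realized transcript. They make no claim about a loss fixed in advance. A guarantee with a dimension-free exponent must therefore restrict the decision makers it covers, or give up holding for all of them on the same transcript.

## A Proofs of the Auxiliary Lemmas

### A.1 Proof of Lemma 6

*Choosing the grid.* Consider nested grids of sides $l_k=T^{-8k}$, for $0\le k\le\delta^{-3}$, with a common uniform shift in $[0,1]^K$. Let $H_k$ be the entropy of the empirical distribution of forecasts over the cubes of grid $k$. These entropies increase with $k$ and lie in $[0,\log T]$. So some deterministic $k$ has $\mathbb E[H_{k+1}-H_k]\le\delta^3\log T$.

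Call grid $k$ coarse, write $l=l_k$, and use grid $k+1$ for the sites. In each coarse cube choose a most visited site, its *leader*. Call a round *stray* if its site is not a leader, or if its forecast is within $l/T$ of the boundary of a coarse cube.

A non-leader receives at most half the visits to its coarse cube. The entropy bound and the random shift thus bound the expected fraction of stray rounds by $O(\delta^3\log T+1/T)$. Fix a shift for which this holds.

Call a leader $x$ *clean* if its coarse cube has at most $\delta n_x/2$ stray rounds. The expected fraction of rounds outside clean leaders is $O(\delta^2\log T)$. A clean leader has a non-stray visit, so it is at distance at least $l/(2T)$ from the coarse boundary.

*The tests.* Choose any $w_x\in W_x$ for each clean leader. Let $g_x$ be the centroid of $C_x$. By (F3), there is $\alpha\asymp1/T$ with $\alpha\mathbb B\subseteq W_x$ for all $x$. Put $\kappa=1/(4K+4)$, $h_1=lT^{-3}$ and $h_2=lT^{-6}$. Define
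$$A_x^\pm(x+v)=c_x+\langle g_x,v\rangle+h_1+\kappa\max\big(h_2\pm\langle w_x,v\rangle,\ |\langle w_x,v\rangle|+\alpha|v|\big).$$
With $G$ from Section 4, the functions $G^\pm=\max(G,\max_xA_x^\pm)$ are convex and $O(1)$-Lipschitz. They have four properties.

- By (F1), $G(x+v)\ge c_x+\langle g_x,v\rangle+4\kappa\max(|\langle w_x,v\rangle|,\alpha|v|)$. Hence $A_x^\pm<G$ when $|v|>h_1/(\kappa\alpha)$, and $A_x^\pm$ matters only inside its own coarse cube.
- For $|v|<h_1/2$ we have $A_x^\pm>G$.
- For $|v|>h_2/\alpha$ we have $A_x^+=A_x^-$. Note that $h_2/\alpha=o(h_1)$.
- On the fine cube of $x$, the gradients of $G^\pm$ are $g_x\pm\kappa w_x$.

We can therefore choose subgradients of $G^+$ and $G^-$ that differ by exactly $2\kappa w_x$ on the fine cube of $x$. They differ by at most $2\kappa(|w_x|+\alpha)$ at the other forecasts in its coarse cube, which are stray. They agree in coarse cubes without a clean leader.

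Replacing $p_t$ by $x_t$ in the residuals costs $O(1)$ in total. Lemma 2 now gives
$$\sum_{x\text{ clean}}\big(\langle w_x,r_x\rangle-\delta|w_x|n_x\big)\lesssim\mathrm{Err}+1.$$
At a non-quiet clean site, choose a violating $w_x$ of length $\sigma/\delta$ with the appropriate sign. Its summand is at least $\sigma n_x$. Choose $w_x=0$ elsewhere. By (1) and $\delta^2\sigma T\ge1$, non-quiet clean sites receive $O(\delta^2T)$ visits in expectation. The total exceptional fraction is $O(\delta^2\log T)\le\delta$. ∎

### A.2 Proof of Lemma 7

*Sections.* For $z\in\mathbb R^K$, define on $\mathbb B$ the convex function
$$f_z(g)=F(g)+G(z)-\langle g,z\rangle,$$
whose minimum is zero. Put $C_h(z)=\{f_z\le h\}$ and $W_h(z)=C_h(z)-C_h(z)$. For a site, $C_0(x)=C_x$. By convexity, for $\lambda\ge1$ the set $C_{\lambda h}(z)$ lies in the $\lambda$-dilate of $C_h(z)$ about a minimizer $g_0$ of $f_z$.

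Suppose $\langle w,z'-z\rangle\le h/4$ for all $w\in W_h(z)$. The dilation bound gives $|\langle g-g_0,z'-z\rangle|\le\max(f_z(g),h)/4$. It follows that
$$C_{h/2}(z)\subseteq C_h(z')\subseteq C_{2h}(z),\qquad C_h(z)\subseteq C_{2h}(z').\tag{11}$$

For a site $x$, we have $C_h(x)=\mathbb B$ once $h$ exceeds a constant. At the other extreme, $C_h(x)$ lies in the $2$-dilate of $C_x$ about its centroid $g_x$ whenever $h\le ce^{-8b}/T$. To see this, take $g\in\mathbb B$ outside that dilate. At $(g+g_x)/2$, the affine piece of some other site $x'$ exceeds that of $x$. At $g_x$ it is smaller by $\gtrsim|x-x'|/T$, by (F1) and (F3). At $g$ it is therefore larger by at least that amount.

*Construction.* By rounding John ellipsoids, fix a family of $T^{O(1)}$ origin-symmetric convex bodies such that every $W_h(x)$ has a member $\Pi$ with $W_h(x)\subseteq\Pi\subseteq O(1)W_h(x)$. Let $A=8^K$. All values of $V$ will be powers of $1/A$.

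Include the top region. For each site, include a singleton region with $\Pi$ approximating $W_x$ and with the smallest $V\ge n_x/T$.

For each $V\le1/A$, call a site *eligible* if $n_x/T\le V/A$. Its *height* is the smallest power of two $h$ with $\operatorname{vol}C_h(x)\ge V$. This volume is less than $2^KV$. By the preceding paragraph, only $O(b)$ heights can occur.

Repeatedly take an eligible site of greatest height that is not yet covered at this $V$. Approximate $W_h(x)$ by $\Pi$, and include the region with
$$X=\{z:\langle w,z-x\rangle\le h/4\text{ for all }w\in\Pi\}.$$
There are $e^{O(b)}$ possible triples, and (11) proves (a). A site's chain consists of its singleton, one covering region at each larger $V\le1/A$, and the top region.

*Comparability.* For $z\in X$, (11) gives $W_h(z)\asymp\Pi$ and $\operatorname{vol}C_h(z)\in[2^{-K}V,4^KV)$. Suppose two covering regions, each with parameter $V$ or $AV$, meet at $z$. Their sections at $z$ are nested and have comparable volume, so their bodies $\Pi$ are comparable by (F2). If their parameters differ, the region with parameter $AV$ has the greater height.

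In one suitable Euclidean norm, all such regions meeting a given one thus lie between balls of radii $ch$ and $Ch$ about their centers, where $h$ is their own height. By the greedy choice, those with equal $V$ and equal $h$ have $ch$-separated centers. A region with parameter $V$ therefore meets $O(1)$ regions with parameter $AV$ at each height, and $O(b)$ in total.

*Overlap.* Consider the covering regions with a given $V$ that contain a point $z$. In the norm above, sort their centers into $O(1)$ cones at $z$ of angular diameter at most $c/C$. Within one cone, let $X_1$ be the first region chosen and $X_i$ a later one. Then $h_i\le h_1$ and $x_i\notin X_1$.

The convex set $X_1$ contains $z$ and the ball of radius $ch_1$ about $x_1$. This forces $|x_i-z|>|x_1-z|$, and hence
$$ch_1\le|x_i-x_1|\le2Ch_i.$$
All heights in the cone are thus comparable, and separation of the centers bounds their number by a constant. Each point lies in $O(1)$ covering regions per $V$. This completes (c) and the first part of (b).

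*Total volume.* Fix $V$ and $h$. For each covering region, let its *core* be $g_i+W_h(x_i)/(2K+2)$, where $g_i$ is the centroid of $C_h(x_i)$. A core lies in $\mathbb B$ and has volume $\gtrsim V$.

Suppose $g$ lies in several cores, and consider the convex set $Y=\{z:f_z(g)\le2h\}$. By (11), it contains each corresponding $X_i$. For $w\in W_h(x_i)/(2K+2)$, (F1) gives $g+w\in C_h(x_i)$. So for $z\in Y$,
$$0\le f_z(g+w)=f_z(g)+f_{x_i}(g+w)-f_{x_i}(g)-\langle w,z-x_i\rangle\le3h-\langle w,z-x_i\rangle.$$
Hence $X_i\supseteq x_i+c(Y-Y)$. The centers lie in $Y$, and their pairwise differences lie outside $c(Y-Y)$, so there are $O(1)$ of them.

The cores therefore have bounded overlap, and there are $O(1/V)$ regions for each pair $(V,h)$. Summing over these pairs gives $O(b\log T)$. The singletons and the top region contribute $O(1)$, which proves (b). ∎

### A.3 Proof of Lemma 8

Put $n_0=\delta^{-1/2}$ and $N=\lceil Tn_0^{-1/4}\rceil=\lceil\gamma^5T\rceil$.

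*Escaping walks.* Let $w$ be a unit vector supported on the noise outcomes, with $w\perp\mathbf1,x$. Successive visits to $x$ add independent, identically distributed, mean-zero steps $\langle w,e_{Y_t}\rangle$ to $\langle w,r_x\rangle$. Say that this walk *escapes* if its absolute value exceeds $c_0=1/(2\sqrt K)$ after each of its first $n_0$ steps.

Escape has probability $\gtrsim n_0^{-2/3}$. Indeed, after possibly changing the sign of $w$, the first step is at least $2c_0$ with probability at least $1/K$. Condition on this, and let $P$ be the probability that the walk $M$ stays above $c_0$. Optional stopping, Hölder's inequality and $\mathbb EM_{n_0}^4\lesssim n_0^2$ give $c_0\lesssim\sqrt{n_0}\,P^{3/4}$.

*A union bound.* Let $\mathcal L(\omega)$ list the regions of $\mathcal R(\omega)$ with $mn_0/T\le V\le Amn_0/T$. These cover all sites with $n_x\le n_0$. By Lemma 7(b), the number of possible lists is at most
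$$\exp\Big(O\Big(\frac{b^2T\log T}{mn_0}\Big)\Big)\le\exp(T/n_0).$$

Fix a possible list. For each grid center $x$, take the first listed region containing it. By (F3), choose $w(x)$ as above with $\tau w(x)\in\Pi$. If $x$ is not covered, omit this last requirement.

Realize the noise by giving the $i$-th discovered site its own infinite stack of independent symbols. A symbol specifies either a noise outcome or that the outcome is not a noise outcome. The location of site $i$ is determined by the earlier stacks and the remaining randomness. If site $i$ never appears, use a fixed $w$ for its stack.

Conditionally on the earlier stacks and the remaining randomness, each stack thus escapes with probability $\gtrsim n_0^{-2/3}$. Apply Chernoff's bound and a union bound over the lists. With probability at least $1-1/T$, every list has at least $cTn_0^{-11/12}$ escaping stacks among the first $N$.

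*Conclusion.* On this event, suppose there are at least $N$ sites, and use the list $\mathcal L(\omega)$. At most $T/n_0$ sites have $n_x>n_0$. Hence $\gtrsim Tn_0^{-11/12}$ sites satisfy
$$n_x\le n_0,\qquad|\langle w(x),r_x\rangle|>c_0>2\delta n_x.$$
For these sites, $W_x\subseteq4\Pi$ with volume ratio $O(mn_0)$. By (F2), $\tau\Lambda^{-1}w(x)\in W_x$, so none of them is quiet.

Lemma 6 and Markov's inequality now bound the probability of having at least $N$ sites by $O(\delta n_0+1/T)=O(\gamma^{20})$. The expected number of sites is at most $N+O(\gamma^{20}T)$. ∎
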